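# One Critic with Actions, Four Without: The Exact Ensemble Size for Soft Optimistic Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

SOAR (Viel, Viano and Cevher, 2025) is an imitation learning template that pairs a cost learner with an actor guided by an ensemble of critics. Its tabular guarantee for $K$ episodes uses $36\log(SAK/\delta)$ critics. We find the smallest ensemble that keeps the rate $\widetilde O(K^{-1/2})$ for every no-regret cost learner, when the critics may start from an optimistic value polylogarithmic in $K$.

If the demonstrations contain actions, the answer is **one**. If they contain only states, it is **four**. With at most three critics and the usual step size, the imitation gap can be as large as $1/\mathrm{polylog}(K)$, however strongly disagreement between critics is rewarded. The threshold comes from Pólya's theorem: the differences between $L$ critics form a random walk in dimension $L-1$.

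## 1 Introduction

Disagreement between critics is a convenient measure of uncertainty, because it can be computed with any function approximator. Viel, Viano and Cevher [1] brought this idea to imitation learning. Their SOAR template trains $L$ critics on disjoint data and feeds the actor either their minimum or their mean minus their standard deviation. In tabular MDPs it learns an $\epsilon$-optimal policy from $\widetilde O(\epsilon^{-2})$ episodes.

Theory and practice differ on the size of the ensemble. The analysis in [1] asks for hundreds of critics, and for more as the run gets longer. The MuJoCo experiments use four. This leaves two questions.

- Can a fixed number of critics attain the rate $\epsilon^{-2}$ at every confidence level?
- If so, what is the smallest such number?

We answer both, keeping the data splitting and the actor of [1] and allowing the critics a small optimistic initialization.

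The main observation is that an ensemble is misled when its members agree on a wrong value. Three critics trained on equal batches of coin flips agree exactly, and pessimistically, infinitely often. Four critics do so only finitely often.

**Upper bounds.** Any $L\ge4$ critics attain the rate once their standard deviation is multiplied by roughly $(SA/\delta)^{1/(L-3)}$. If expert actions are observed, a single critic attains it.

**Lower bound.** From states alone, three critics fail under every aggregation rule that accepts a unanimous estimate and never exceeds the largest one. For $L\ge4$, the same example shows that the exponent $1/(L-3)$ in our initialization is optimal.

## 2 Preliminaries and Notation

An MDP has $S$ states, $A\ge2$ actions, a kernel $P$, an initial distribution $\nu_0$ and a discount factor $\gamma$. We write $H=1/(1-\gamma)$ and $x_+=\max\{x,0\}$. As in the analysis of [1], MDPs are *binarized*: every $P(\cdot|s,a)$ is supported on at most two states.

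**Episodes and occupancy measures.** An episode consists of the transitions $(s_t,a_t,s_{t+1})$ for $t=0,\dots,T$, where $T$ is drawn independently with $\mathbb P(T\ge t)=\gamma^t$. The law of $(s_T,a_T)$ under a policy $\pi$ is its occupancy measure $d^\pi$. We use the same symbol for the state marginal, and write $d^E$ for the expert's occupancy measure.

**Imitation learning.** The cost class is $\mathcal C=[0,1]^{\mathcal S\times\mathcal A}$ for state-action demonstrations and $\mathcal C=[0,1]^{\mathcal S}$ for state-only demonstrations. The learner plays $\pi^1,\dots,\pi^K$ and returns their uniform mixture. With $d^k=d^{\pi^k}$, put

$$G_t=\max_{c\in\mathcal C}\sum_{k\le t}\langle c,d^k-d^E\rangle,\qquad \mathrm{Gap}=\frac{HG_K}{K}.$$

Thus Gap is the largest excess discounted cost of the mixture over the expert.

## 3 The Algorithm

> **Algorithm 1: Tabular SOAR with $L$ critics, offset $\lambda\ge0$ and step size $\eta$**
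>
> Start from $Q^1=0$, $V^1=0$ and the uniform policy $\pi^1$. For $k=1,\dots,K$:
>
> 1. Play an episode with $\pi^k$. Deal the next states observed at each pair $(s,a)$ cyclically into that pair's $L$ batches.
> 2. Receive $c^k\in\mathcal C$ from the cost routine.
> 3. At each pair, with $n_\ell$ the size of batch $\ell$, compute the critics
> $$y_\ell=\frac{\sum_{s'\text{ in batch }\ell}V^k(s')-\lambda}{n_\ell+2}.$$
> 4. Aggregate them into $\Phi^k(s,a)$ and set $Q^{k+1}=c^k+\gamma\Phi^k$.
> 5. Set $\pi^{k+1}\propto\pi^ke^{-\eta Q^{k+1}}$ and $V^{k+1}(s)=\langle\pi^{k+1}(\cdot|s),Q^{k+1}(s,\cdot)\rangle$.

Three components need comment.

- **The cost routine** is any map from the history to $\mathcal C$. The policy regret bound of [1] holds for all of them, which is what makes SOAR a template. We measure a routine by its regret
$$\mathcal R_c=\max_{0\le t\le K}\ \max_{c\in\mathcal C}\sum_{k\le t}\langle c-c^k,d^k-d^E\rangle .$$
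Projected gradient updates on a dataset $\mathcal D_E$ of expert samples give $\mathcal R_c=\widetilde O(\sqrt K+K|\mathcal D_E|^{-1/2})$ (Lemma C.1).

- **The offset** starts each critic at $-\lambda/2$, and its effect decays as $1/n_\ell$. The critics of [1] have $\lambda=0$.

- **The aggregation rule** is *admissible* if $0\le\Phi^k\le(\max_\ell y_\ell)_+$, with equality on the right whenever $y_1=\dots=y_L$. It may otherwise depend on the entire history. After truncation at zero, the minimum and all quantiles are admissible. So is
$$\Phi=(\bar y-\beta\sigma)_+,\qquad \bar y=\frac1L\sum_\ell y_\ell,\qquad \sigma^2=\sum_\ell(y_\ell-\bar y)^2,\tag{Mean-Std}$$
for every $\beta\ge0$. The choice in [1] is $\beta=1$.

### 3.1 The number of critics in the tabular case

**Definition 3.1.** We say that $L$ critics *suffice* if there is a polynomial $q=q(S,A,H,1/\delta,\log K)$ with the following property. Given $(S,A,H,\delta,K)$, one can choose $\eta$, an admissible rule and $\lambda\le q$ such that, for every binarized MDP, expert and cost routine,

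$$\mathrm{Gap}\le q\,\frac{\sqrt K+\mathcal R_c}{K}\qquad\text{with probability at least }1-\delta.$$

**Theorem 3.2 (Main result).** *The smallest number of critics that suffices is one for state-action demonstrations and four for state-only demonstrations.*

The next three theorems are the quantitative form of this statement. Let

$$\iota=2\log(eSALKH/\delta),\qquad \eta_0=\sqrt{\log A/(H^3K)}.$$

**Theorem 3.3 (Four critics).** *Let $L\ge4$. Use (Mean-Std) with $\eta=\eta_0$,*

$$\beta=CL\,(SA\iota/\delta)^{1/(L-3)},\qquad\lambda=\beta H,$$

*where $C$ is a large absolute constant. In either setting, with probability at least $1-4\delta$,*

$$\mathrm{Gap}\le\frac{H\mathcal R_c}{K}+O\left(\sqrt{\frac{H^5\log A}{K}}+H^2\beta L\iota\sqrt{\frac{SA}{K}}\right).$$

**Theorem 3.4 (One critic).** *In the state-action setting, take $L=1$, $\Phi=(y_1)_+$, $\eta=\eta_0$ and $\lambda=H^2\iota^2$. With probability at least $1-3\delta$,*

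$$\mathrm{Gap}\le\frac{2H\mathcal R_c}{K}+O\left(\sqrt{\frac{H^5\log A}{K}}+H^2\iota\sqrt{\frac{SA}{K}}+\frac{H^3SA\iota^3}{K}\right).$$

**Theorem 3.5 (Lower bound).** *For each $L$ there are constants $c_L,C_L>0$ such that the following holds. Let $\eta>0$, $\lambda\ge0$ and $\Lambda=(\lambda+2)\log K$, and suppose $K\ge\max\{3,\Lambda^{C_L}\}$. There exist a binarized MDP with $A=2$, $S=\lceil\log_2K\rceil+5$ and $H=\log_2K$, a deterministic expert and a state-only cost routine such that, for every admissible rule, the event*

$$\mathcal R_c\le\sqrt K\qquad\text{and}\qquad \mathrm{Gap}\ge\min\{1,\eta\sqrt K\}\,\Lambda^{-C_L}$$

*has probability at least $1/2$ if $L\le3$, and at least $c_L(\lambda+1)^{3-L}$ if $L\ge4$.*

For $\eta=\eta_0$ and polylogarithmic $\lambda$, this gap is $1/\mathrm{polylog}(K)$. For $L\ge4$, lowering the probability of the event to $\delta$ requires $\lambda+1\ge(c_L/\delta)^{1/(L-3)}$, which is the exponent of Theorem 3.3.

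The cost routine in Theorem 3.5 is designed for the instance. Its role is to overcome the actor's memory of earlier optimism. For an actor without memory, a constant cost is enough.

**Proposition 3.6 (Greedy actor).** *Let $L\le3$, and let the admissible rule be a fixed function of $V^k$ and the samples of the pair. Replace each $\pi^k$ by the greedy policy for $Q^k$, with ties broken in a fixed order. For an absolute constant $C$, there is a state-only problem with four states and a constant cost sequence with $\mathcal R_c=0$ such that, with probability at least $1/4$,*

$$\mathrm{Gap}\ge(\lambda+2)^{-C}\qquad\text{for all }K\ge(\lambda+2)^C.$$

**Remark 3.7.** For fixed $L\ge4$, Theorem 3.3 and Lemma C.1 give accuracy $\epsilon$ from $\widetilde O(H^2S/\epsilon^2)$ expert states and

$$K=\widetilde O\left(\frac{H^5+H^4SA\,(SA/\delta)^{2/(L-3)}}{\epsilon^2}\right)$$

episodes. If $L$ is of order $\log(SA\log(KH)/\delta)$, this becomes $\widetilde O((H^5+H^4SA)/\epsilon^2)$. The bound of [1] for binarized MDPs is $\widetilde O(H^5S^2A/\epsilon^2)$.

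**Remark 3.8.** Definition 3.1 needs some limit on $\lambda$. With $\lambda\asymp\sqrt K$, the offset acts as a count-based bonus, and inequalities (4) and (5) below give the rate $K^{-1/2}$ with no ensemble. This is the familiar effect of a large optimistic initialization [16]. A polylogarithmic offset only protects the first few samples, and leaves the rest of the work to disagreement.

**Remark 3.9.** Four batches also suffice without binarization: apply (Mean-Std) to each function $V(s')\mathbf 1_{s'}$ and sum over $s'$. The proof is unchanged, except that $S^2A$ replaces $SA$ in $\beta$ and the last term of the bound gains a factor $S$.

## 4 Theoretical analysis

We state the main lemmas and sketch how they are used. Appendices B and C contain the full proofs. Both upper bounds start from the regret decomposition of [1, 4], written in terms of the Bellman error $\xi^k=\gamma(PV^k-\Phi^k)$.

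**Lemma 4.1.** *For every admissible rule and every $t\le K$,*

$$G_t\le\mathcal R_c+\frac{\log A}{\eta}+\eta H^3K+H+\sum_{k\le t}\langle d^k-d^E,\xi^k\rangle.$$

A counting argument controls the on-policy terms $\langle d^k,\xi^k\rangle$. The difficulty lies in $-\langle d^E,\xi^k\rangle$, which measures pessimism along the expert's path.

### 4.1 Proof sketch of Theorem 3.3

(Mean-Std) is pessimistic only if the common error of the critics exceeds $\beta$ times their disagreement. The vector of errors must then lie in a cone of width $O(1/\beta)$ around the diagonal of $\mathbb R^L$. The offset removes the tip of this cone. For $L\ge4$, a random walk is likely to miss each remaining dyadic section.

**Lemma 4.2 (Transience).** *Let $Z_1,\dots,Z_L$ be independent centered Bernoulli$(p)$ walks, with $L\ge4$. If $R\ge4L$ and $1\le r\le R/2$, then*

$$\mathbb P\Big(\exists n:\ Z_1(n)\ge R,\ \max_\ell|Z_\ell(n)-Z_1(n)|\le r\Big)\le588L\left(\frac{28Lr}{R}\right)^{L-3}.$$

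### 4.2 Proof sketch of Theorem 3.4

A single critic can be pessimistic, but the offset caps its pessimism at $1/(4\iota)$. Pessimism matters only at pairs that the learner visits much less often than the expert. When costs depend on actions, the expert's mass on these pairs is at most $2G_k/k$. The gap is therefore bounded by a fraction of itself plus $\widetilde O(\sqrt K)$ terms.

### 4.3 Proof sketch of Theorem 3.5

Let $X_\ell(n)$ count the heads in the first $n$ flips of the $\ell$-th of $L$ independent fair coins. Call $n$ a *trap* if

$$X_1(n)=\dots=X_L(n)\ge n/2+(8L+5)\sqrt n.$$

**Lemma 4.3 (Recurrence).** *There are constants $m_L,J_L,c'_L>0$ such that, for every integer $m\ge m_L$, the interval $[m^2,m^{J_L}]$ contains a trap with probability at least $15/16$ if $L\le3$, and at least $c'_Lm^{3-L}$ if $L\ge4$.*

We put the expert's action and a slightly worse rival at the end of a chain. When the critics of the expert's action reach a trap, the cost routine closes the chain. The actor keeps updating on the frozen, unanimous estimate until it has abandoned that action. From then on even a perfect discriminator cannot repair the mistake, because it sees only states.

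## 5 Conclusions and Open Questions

The ensemble in SOAR need not grow with the accuracy, the confidence or the size of the MDP. With state-only data, the fourth critic is the first that makes disagreement reliable over an entire run. Our asymptotic result does not establish that this is why four critics worked well in the experiments of [1].

**Open questions.** Theorem 3.5 rules out a three-critic guarantee for the template. We have not determined whether fewer critics suffice for the particular combination of projected gradient costs and the mirror descent actor. We have shown that $\lambda$ must be polynomial in $1/\delta$, but have not proved the same for $\beta$. The threshold under function approximation is also open.

## References

1. S. Viel, L. Viano, V. Cevher. IL-SOAR: Imitation learning with soft optimistic actor critic. arXiv:2502.19859, 2025.
2. A. Cassel, O. Levy, Y. Mansour. Batch ensemble for variance dependent regret in stochastic bandits. arXiv:2409.08570, 2024.
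3. A. Cassel, A. Rosenberg. Quantile of means: A bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107, 2026.
4. A. Moulin, G. Neu. Optimistic planning by regularized dynamic programming. ICML, 2023.
5. L. Shani, T. Zahavy, S. Mannor. Online apprenticeship learning. AAAI, 2022.
6. A. Moulin, G. Neu, L. Viano. Optimistically optimistic exploration for provably efficient infinite-horizon reinforcement and imitation learning. COLT, 2025.
7. R. Kidambi, J. Chang, W. Sun. MobILE: Model-based imitation learning from observation alone. NeurIPS, 2021.
8. W. Sun, A. Vemula, B. Boots, J. A. Bagnell. Provably efficient imitation learning from observation alone. ICML, 2019.
9. J. Ren, G. Swamy, Z. S. Wu, J. A. Bagnell, S. Choudhury. Hybrid inverse reinforcement learning. ICML, 2024.
10. R. Y. Chen, S. Sidor, P. Abbeel, J. Schulman. UCB exploration via Q-ensembles. arXiv:1706.01502, 2017.
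11. K. Ciosek, Q. Vuong, R. Loftin, K. Hofmann. Better exploration with optimistic actor-critic. NeurIPS, 2019.
12. D. Janz, A. E. Litvak, C. Szepesvári. Ensemble sampling for linear bandits: small ensembles suffice. arXiv:2311.08376, 2023.
13. D. Janz, A. Akhavan, C. Szepesvári. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.
14. G. Pólya. Über eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Straßennetz. Mathematische Annalen 84, 1921.
15. A. Dvoretzky, P. Erdős. Some problems on random walk in space. Second Berkeley Symposium, 1951.
16. I. Szita, A. Lőrincz. The many faces of optimism: a unifying approach. ICML, 2008.
17. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Related Works

**Ensembles on disjoint data.** The closest works are [1] and the bandit algorithm of Cassel, Levy and Mansour [2], which introduced the cyclic batches and the denominator $n+2$. Both use logarithmically many batches so that, with high probability, some member is optimistic. Cassel and Rosenberg [3] obtain minimax regret in tabular MDPs from a quantile of batch means. With four critics, all members are regularly pessimistic at once, so Theorem 3.3 needs a different argument.

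**Other ensembles.** Mean and standard deviation rules appear in deep RL in [10, 11], and the latter uses two critics. Ensemble sampling injects artificial noise. In $d$-dimensional linear bandits, order $d\log T$ members suffice for it [12] and $d/2$ are necessary [13]. That obstruction comes from the number of features, whereas ours already arises from a single unknown probability.

**Imitation learning theory.** The split into cost regret and policy regret follows Shani et al. [5]. Ren et al. [9] use expert transitions to avoid exploration, and [6, 7] prove separations between state-only and state-action imitation. Our separation concerns ensemble size and is specific to the template. Other designs, such as the forward training of Sun et al. [8], learn from states without optimism.

**Random walks.** The recurrence threshold is due to Pólya [14]. Estimating a hitting probability by a ratio of occupation times, as we do in Lemmas 4.2 and 4.3, is a classical technique; see for instance [15].

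## B Theoretical Analysis

For each pair and batch, draw an infinite i.i.d. sequence of next states in advance. The algorithm reads these sequences in order.

Consider a pair with possible successors $u,u'$. Let $Z_\ell(n)$ be the number of occurrences of $u$ in the first $n$ entries of batch $\ell$, minus $nP(u|s,a)$. For $V\in[0,H]^{\mathcal S}$ and $w=V(u)-V(u')$, the error of critic $\ell$ is

$$z_\ell:=y_\ell-PV=\frac{wZ_\ell(n_\ell)-2PV-\lambda}{n_\ell+2}.\tag{1}$$

Let $N^k(s,a)$ be the number of samples after episode $k$. Put $W_k=\sum_{j\le k}d^j$ and $\bar N=KH/\delta$. Each of the following events has probability at least $1-\delta$.

- **(E1)** At most $\bar N$ transitions are observed. This is Markov's inequality.
- **(E2)** $|Z_\ell(n)|\le\sqrt{n\iota}$ for all pairs, all $\ell$ and all $n\le\bar N$. This is Hoeffding's inequality with a union bound.
- **(E3)** $N^k\ge W_k/2-\iota$ for all pairs and all $k$. Indeed, let $M^k\le N^k$ count the episodes that end at the pair. Then $\exp(W_k/2-M^k)$ is a supermartingale, and Ville's inequality applies.

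We record two consequences. First, fix a pair and consider $\sum_kd^k/(N^k+1)$. The rounds with $W_k\le4\iota$ contribute at most $4\iota$. In the other rounds $N^k\ge W_k/4$ and $W_{k-1}\ge1$, so they contribute at most $4\sum_k\log(W_k/W_{k-1})\le4\log K\le2\iota$. Summing over pairs and using Cauchy–Schwarz gives

$$\sum_k\Big\langle d^k,\frac1{N^k+1}\Big\rangle\le6SA\iota,\qquad \sum_k\Big\langle d^k,\frac1{\sqrt{N^k+1}}\Big\rangle\le\sqrt{6SA\iota K}.\tag{2}$$

Second, $n_\ell+2\ge(N^k+1)/L$. Hence (1), (E1) and (E2) give

$$|z_\ell|\le H\sqrt{\frac{L\iota}{N^k+1}}+\frac{(2H+\lambda)L}{N^k+1}.\tag{3}$$

### B.1 Proof of Theorem 3.3

**Optimism.** Suppose that $\Phi>PV$ at some pair and time, for some $V\in[0,H]^{\mathcal S}$. Then

$$\bar z>\beta\sigma\ge\beta|z_\ell-\bar z|\qquad\text{for all }\ell.$$

So every $z_\ell$ is positive and lies between $(1-1/\beta)\bar z$ and $(1+1/\beta)\bar z$. By (1), $w\ne0$. Exchanging $u$ and $u'$ if necessary, assume $w>0$.

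Put $\mu=(2PV+\lambda)/w$. Since $\lambda=\beta H$, we have $\mu\ge\beta$, and

$$Z_\ell(n_\ell)-\mu=z_\ell(n_\ell+2)/w>0.$$

In particular $n_\ell\ge Z_\ell(n_\ell)>\beta$. Batch sizes differ by at most one, so $(n_\ell+2)/(n_1+2)$ is within $1/\beta$ of one. For $\beta\ge5$, it follows that

$$\left|\frac{Z_\ell(n_\ell)-\mu}{Z_1(n_1)-\mu}-1\right|\le\frac4\beta.$$

Also $|Z_\ell(n_1)-Z_\ell(n_\ell)|\le1\le Z_1(n_1)/\beta$. With $n=n_1$, we obtain

$$Z_1(n)>\beta,\qquad\max_\ell|Z_\ell(n)-Z_1(n)|\le5Z_1(n)/\beta.$$

This event no longer involves $V$. Under (E1), $Z_1(n)\in[R,2R]$ for one of at most $\iota$ values $R=2^j\beta$. Apply Lemma 4.2 with $r=10R/\beta$, and take a union bound over scales, pairs and the two orders of $u,u'$. The total probability is at most

$$2SA\iota\cdot588L\,(280L/\beta)^{L-3}\le\delta$$

when $C$ is large enough. So with probability at least $1-4\delta$, the events (E1)–(E3) hold and $\xi^k\ge0$ everywhere for all $k$.

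**On-policy error.** Let $x=2\beta L\sqrt{\iota/(N^k+1)}$. Since $\sigma\le\sqrt L\max_\ell|z_\ell|$, inequality (3) gives

$$\xi^k\le2\beta\sqrt L\max_\ell|z_\ell|\le H(x+x^2).$$

We also have $\xi^k\le H$, so $\xi^k\le2Hx$. By (2),

$$\sum_k\langle d^k-d^E,\xi^k\rangle\le\sum_k\langle d^k,\xi^k\rangle\le10H\beta L\iota\sqrt{SAK}.$$

Substitute this in Lemma 4.1 and multiply by $H/K$. ∎

### B.2 Proof of Theorem 3.4

Assume (E1)–(E3). Since $\xi^k\le|z_1|$, inequalities (2) and (3) give, for every $t\le K$,

$$\sum_{k\le t}\langle d^k,\xi^k\rangle\le3H\iota\sqrt{SAK}+6(2H+\lambda)SA\iota.\tag{4}$$

In the other direction, (1) and the inequality $H\sqrt{N\iota}\le\lambda+NH^2\iota/(4\lambda)$ give

$$-\xi^k\le\frac{(H\sqrt{N^k\iota}-\lambda)_+}{N^k+2}\le\min\left\{H\sqrt{\frac{\iota}{N^k+1}},\ \frac{H^2\iota}{4\lambda}\right\}.\tag{5}$$

Call a pair *covered* at time $k$ if $W_k\ge kd^E/2$. At such a pair, (E3) gives

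$$\iota(N^k+1)\ge N^k+\iota\ge kd^E/4.$$

By the first bound in (5), covered pairs contribute at most

$$2H\iota\sum_{s,a}\sqrt{d^E(s,a)/k}\le2H\iota\sqrt{SA/k}$$

to $-\langle d^E,\xi^k\rangle$.

Because $\mathcal C$ contains all state-action costs, $G_k=\sum_{s,a}(kd^E-W_k)_+$. The uncovered pairs therefore have expert mass at most $2G_k/k$. By the second bound in (5), they contribute at most $G_k/(2\iota k)$.

Let $G^*=\max_{t\le K}G_t$. Lemma 4.1 now yields

$$G^*\le\mathcal R_c+2\sqrt{H^3K\log A}+H+7H\iota\sqrt{SAK}+6(2H+\lambda)SA\iota+\frac{\log(eK)}{2\iota}\,G^*.$$

The last coefficient is at most $1/2$. Rearranging proves the theorem. ∎

### B.3 Proof of Theorem 3.5

**Parameters.** Set

$$m=\lceil\max\{m_L,12,\lambda+1\}\rceil,\qquad n_\star=\max\{m^{J_L},\log^2(16K)\},\qquad\Delta=n_\star^{-1/2}.$$

Let $D$ be the largest integer with $130Ln_\star2^D\le\sqrt K$, and let

$$\rho=\min\{1,\eta2^D/(256L)\}.$$

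The number $n_\star$ is at most a power of $\Lambda$ depending only on $L$. For $C_L$ large, the assumption on $K$ therefore gives $2^D\ge128L$. Moreover $D\le H/2$, so $\gamma\ge\gamma^D\ge1/2$.

**The MDP.** The states are $x_0,\dots,x_D,g,b,e,o$, padded with unreachable absorbing states. An episode starts at $x_0$ with probability $\rho$ and at $o$ otherwise.

| State | Action 1 | Action 2 |
|---|---|---|
| $x_i$, $i<D$ | $x_{i+1}$ | $e$ |
| $x_D$ | $b$ with probability $\frac12$, else $g$ | $b$ with probability $\frac12+\Delta$, else $g$ |
| $g,b,o$ | $o$ | $o$ |
| $e$ | $e$ | $e$ |

The expert always plays action 1.

**The cost routine.** Let $X_\ell(n)$ count the transitions to $b$ among the first $n$ samples in batch $\ell$ of $(x_D,1)$. Let $\tau$ be the first trap in $[m^2,n_\star]$, and let $k_1$ be the episode in which this pair receives sample number $L\tau$. If there is no trap, $k_1=\infty$. Put

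$$k_2=k_1+\left\lceil\frac{2\log(16K)}{\eta\Delta}\right\rceil,\qquad
c^k(s)=\begin{cases}0,&k<k_1,\\ \mathbf 1\{s\in\{x_1,b\}\},&k_1\le k<k_2,\\ \mathbf 1\{d^k(s)>d^E(s)\},&k\ge k_2.\end{cases}$$

These costs are functions of the observed history. To define $k_1$ and $k_2$, we let the process run beyond episode $K$ if necessary.

No policy visits $g$ or $o$ more than the expert does, so their costs are always zero. By admissibility, $\Phi^k=0$ at every pair whose successors all have value zero. Induction gives

$$V^k(o)=V^k(g)=0,\qquad V^{k+1}(b)=c^k(b)\in\{0,1\}.$$

Likewise, $V^k=0$ for $k\le k_1$ and $V^k(e)=0$ for $k\le k_2$. A state-only cost does not affect the policy update at its own state, so $\pi^k$ is uniform for $k\le k_1+1$.

From now on, condition on the pre-drawn samples of $(x_D,1)$ and assume that $\tau$ exists. We exclude five events, each of conditional probability at most $1/16$.

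**Step 1: reaching the trap.** Up to episode $k_1$, each episode samples each of the two pairs at $x_D$ with probability $p=\rho\gamma^D2^{-D-1}$. Thus $\mathbb Ek_1=L\tau/p$, and Markov's inequality lets us exclude

$$k_1>16Ln_\star/p.\tag{F1}$$

The number of samples of $(x_D,2)$ at time $k_1$ has mean $L\tau$ and variance $2L\tau$. It is below $L\tau/2$ with probability at most $8/(L\tau)\le1/16$. We can therefore exclude the event **(F2)** that one of its batches has fewer than $\tau/4$ samples at that time.

Sample means form a reverse martingale. By Doob's inequality, a given batch of $(x_D,2)$ has an empirical frequency of $b$ above $\frac12+\Delta+4L/\sqrt\tau$, at some size $n\ge\tau/4$, with probability at most $1/(16L^2)$. We exclude the event **(F3)** that this happens in any batch.

**Step 2: the actor prefers the rival.** Suppose that $k\ge k_1$, that $(x_D,1)$ still has exactly $L\tau$ samples, and that $V^k(b)=1$. Its critics are then unanimous. Using $\sqrt\tau\ge\lambda+1$, we get

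$$\Phi^k(x_D,1)\ge\frac12+\frac{(8L+5)\sqrt\tau-\lambda-1}{\tau+2}\ge\frac12+\frac{4L+2}{\sqrt\tau}.\tag{6}$$

Outside (F2) and (F3), $\Phi^k(x_D,2)\le\frac12+(4L+1)/\sqrt\tau$. The update therefore lowers the log-odds of action 1 at $x_D$ by at least $\eta\gamma\Delta\ge\eta\Delta/2$. If instead $V^k(b)=0$, the update leaves them unchanged.

**Step 3: the chain closes in time.** We show that the event **(F4)**, that some episode in $(k_1,k_2]$ reaches $x_D$, has probability at most $1/16$.

During these episodes $V^k(e)=0$. At each $x_i$ with $i<D$, the probability of action 1 is therefore nonincreasing and at most $1/2$.

Call an episode in $(k_1,k_2]$ *balanced* if the sample count of $(x_0,1)$ is a multiple of $L$ when the episode starts. Consider the update just before a balanced episode $k\ge k_1+2$. All batches of $(x_0,1)$ have the same size $n\ge\tau\ge2\lambda+2$, and $V^{k-1}(x_1)\ge1$. Its critics agree on a value of at least $(n-\lambda)/(n+2)\ge1/2$. This update lowers the log-odds of action 1 at $x_0$ by at least $\eta/4$.

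Hence the $j$-th balanced episode samples $(x_0,1)$ with probability at most $\rho e^{-\eta(j-1)/4}$. These bounds sum to at most $\rho(1+4/\eta)$. Among any $L$ consecutive samples of $(x_0,1)$, one is taken in a balanced episode. The expected number of its samples during $(k_1,k_2]$ is thus at most $L(2+4\rho/\eta)$.

Each of these samples is followed by a visit to $x_D$ with probability at most $2^{1-D}$. By the choice of $D$ and $\rho$,

$$\mathbb P(\mathrm{F4})\le2^{1-D}L(2+4\rho/\eta)\le1/16.$$

**Step 4: the trap persists.** Outside (F2)–(F4), Step 2 applies with $V^k(b)=1$ to every $k\in(k_1,k_2]$. Therefore

$$\pi^{k_2+1}(1|x_D)\le\frac1{16K}.$$

By a union bound, we can exclude the event **(F5)** that some episode $k\le K$ plays action 1 at $x_D$ while $\pi^k(1|x_D)\le1/(16K)$. Induction with Step 2 now shows that, up to episode $K$, the pair receives no further sample and its probability never increases. In particular,

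$$\pi^k(2|x_D)\ge1/2\qquad\text{for all }k\le K.\tag{7}$$

**Step 5: the gap and the cost regret.** Use the cost $\mathbf 1\{s\ne g\}$, for which the expert is optimal. Starting from $x_0$, the expert reaches $g$ with probability $1/2$. By (7), each $\pi^k$ reaches it with probability at most $(1-\Delta)/2$. Hence

$$\mathrm{Gap}\ge\rho\gamma^{D+1}\frac\Delta2\ge\frac{\rho\Delta}{8}\ge\min\{1,\eta\sqrt K\}\,\Lambda^{-C_L}$$

for $C_L$ large, because $2^D>\sqrt K/(260Ln_\star)$.

For $k\ge k_2$, the cost $c^k$ maximizes $\langle c,d^k-d^E\rangle$ over $\mathcal C$, so it adds no regret. Each earlier round adds at most $\|d^k-d^E\|_1\le2\rho$, where the norm is over states. Outside (F1),

$$\mathcal R_c\le2\rho k_2\le128Ln_\star2^D+2+\frac{n_\star2^D}{64}\le\sqrt K.$$

Both conclusions hold with conditional probability at least $11/16$. Multiplying by the probability of a trap from Lemma 4.3 completes the proof. ∎

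### B.4 Proof of Theorem 3.2

Theorems 3.3 and 3.4 give sufficiency. For necessity in the state-only setting, take $L\le3$, $\delta=1/4$, a large $K$, and the values of $S,A,H$ in Theorem 3.5. These determine $\eta$ and $\lambda$, and both $q$ and $\lambda$ are polylogarithmic in $K$.

If $\eta\ge K^{-3/4}$, Theorem 3.5 gives $\mathcal R_c\le\sqrt K$ and $\mathrm{Gap}\ge K^{-1/4}/\mathrm{polylog}(K)$ with probability at least $1/2$.

If $\eta<K^{-3/4}$, use the same MDP with $D=0$, $\rho=1$ and $\Delta=1/2$, together with the constant cost $\mathbf 1_b$. This cost is always a best response, so $\mathcal R_c=0$. Since $\pi^k(2|x_0)\ge\frac12e^{-\eta H(k-1)}$, the gap is $\Omega(K^{-1/4}/H)$.

Either case contradicts Definition 3.1 for large $K$. ∎

### B.5 Proof of Proposition 3.6

Take $m$ as in Appendix B.3 and $n_\star=\lceil m^{J_L}\rceil$. Use the MDP of that section on the states $x_0,g,b,o$, with $D=0$, $\rho=1$, $\gamma=1/2$ and $\Delta=1/(40\sqrt{Ln_\star})$. Label the actions so that ties go to action 2. The constant cost $\mathbf 1_b$ has $\mathcal R_c=0$.

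Let $I_a(N)$ be the aggregate at $(x_0,a)$ after $N$ samples, when $V(b)=1$ and $V(g)=0$. Put $M_a=\max_{N\le Ln_\star}I_a(N)$. We use three facts.

- If $\Delta$ were zero, $M_1$ and $M_2$ would be i.i.d. By Pinsker's inequality, the actual value of $\Delta$ changes their joint law by at most $\Delta\sqrt{2Ln_\star}\le1/16$ in total variation. So $\mathbb P(M_1\ge M_2)\ge7/16$.
- By Lemma 4.3 and (6), $M_1\ge\frac12+(4L+2)/\sqrt{n_\star}$ with probability at least $15/16$.
- As for (F3), $\sup_{N>Ln_\star}I_2(N)\le\frac12+(4L+1)/\sqrt{n_\star}$ with probability at least $15/16$.

Thus $M_1\ge\sup_NI_2(N)$ with probability at least $5/16$. Action 1 is played only when its aggregate is strictly smaller than that of action 2. On this event it never gets past the count at which $M_1$ is attained, so it is played at most $Ln_\star$ times. For $K\ge2Ln_\star$, this gives $\mathrm{Gap}\ge\gamma\Delta/2$. ∎

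## C Technical Lemmas

**Proof of Lemma 4.1.** Admissibility gives $0\le Q^k,V^k\le H$. Every occupancy measure $d$ satisfies

$$\gamma\langle d,PV\rangle=\langle d,V\rangle-(1-\gamma)\langle\nu_0,V\rangle.$$

Since $c^k=Q^{k+1}+\xi^k-\gamma PV^k$ and $\langle d^k,V^k\rangle=\langle d^k,Q^k\rangle$, we obtain

$$\langle c^k,d^k-d^E\rangle=\langle d^k-d^E,\xi^k\rangle+\langle d^k,Q^{k+1}-Q^k\rangle+\langle d^E,V^k-Q^{k+1}\rangle.$$

For the last term, the policy update gives at each state

$$\eta(V^{k+1}-Q^{k+1})=\log\frac{\pi^{k+1}}{\pi^k}-\mathrm{KL}(\pi^{k+1}\|\pi^k).$$

Telescoping and using $V^1=0\le V^{t+1}$, the last term sums to at most $\log(A)/\eta$.

For the middle term, Pinsker's inequality in both directions gives

$$\|\pi^{k+1}-\pi^k\|_1^2\le\eta\langle\pi^k-\pi^{k+1},Q^{k+1}\rangle,$$

so $\|\pi^{k+1}-\pi^k\|_1\le\eta H$ at every state. An episode contains $H$ actions on average, so coupling the two policies gives $\|d^{k+1}-d^k\|_1\le\eta H^2$. Summing by parts,

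$$\sum_{k\le t}\langle d^k,Q^{k+1}-Q^k\rangle=\langle d^t,Q^{t+1}\rangle+\sum_{k=2}^t\langle d^{k-1}-d^k,Q^k\rangle\le H+\eta H^3K.$$

Finally, $G_t\le\mathcal R_c+\sum_{k\le t}\langle c^k,d^k-d^E\rangle$ by definition. ∎

The next two proofs use a standard bound. For $v=p(1-p)>0$, Fourier inversion gives

$$\max_j\mathbb P(\mathrm{Bin}(n,p)=j)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2nv\theta^2/\pi^2}\,d\theta\le\frac1{\sqrt{nv}}.\tag{8}$$

**Proof of Lemma 4.2.** We may assume $v>0$. Let $E$ be the event in the lemma. Let $U$ count the times $n$ at which

$$Z_1(n)\ge R/2\qquad\text{and}\qquad\max_\ell|Z_\ell(n)-Z_1(n)|\le3r.$$

Start from the first time that witnesses $E$, and take an integer $0\le i\le r^2/(2Lv)$. By Chebyshev's inequality, with probability at least $1/2$ all $L$ increments over the next $i$ steps are at most $r$ in absolute value. That later time is then counted by $U$. Hence

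$$\mathbb EU\ge\mathbb P(E)\,\frac{r^2}{4Lv}.$$

For an upper bound, put $a=R/(4L)\ge1$. Steps are at most one, so to reach $R/2\ge L(a+1)$ the walk $Z_1$ must make $L$ successive climbs of height $a$. Kolmogorov's maximal inequality and the strong Markov property give

$$\mathbb P(Z_1(n)\ge R/2)\le\min\{1,nv/a^2\}^L\le\min\{1,\sqrt{nv}/a\}^{L-1}.$$

Given $Z_1(n)$, each other walk is within $3r$ of it with probability at most $7r/\sqrt{nv}$, by (8). Therefore

$$\mathbb EU\le(7r)^{L-1}\sum_{n\ge1}\max\{\sqrt{nv},a\}^{1-L}\le\frac{(7r)^{L-1}}v\int_0^\infty\max\{\sqrt t,a\}^{1-L}\,dt.$$

Because $L\ge4$, the integral equals $a^{3-L}\big(1+\frac2{L-3}\big)\le3a^{3-L}$. Comparing the two bounds on $\mathbb EU$ proves the lemma. ∎

**Proof of Lemma 4.3.** Constants $c$ below depend only on $L$. Condition on arbitrary outcomes of the first $m$ flips of each coin.

Let $n\ge m^2$. There are at least $\sqrt n$ integers $j$ with

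$$(8L+5)\sqrt n\le j-n/2\le(8L+7)\sqrt n.$$

For each of them, $j-X_\ell(m)$ is within $(8L+8)\sqrt n$ of $(n-m)/2$. If $m_L$ is large, the de Moivre–Laplace local limit theorem gives $\mathbb P(X_\ell(n)=j)\ge c/\sqrt n$. So $n$ is a trap with probability at least $c\,n^{-(L-1)/2}$.

Let $U$ count the traps in $[m^2,m^4]$. A further trap $i$ steps after the first requires all $L$ increments to be equal. By (8), this has probability at most $(2/\sqrt i)^{L-1}$. The strong Markov property gives

$$\mathbb P(U>0)=\frac{\mathbb EU}{\mathbb E[U\mid U>0]}\ge c\,\frac{\sum_{n=m^2}^{m^4}n^{-(L-1)/2}}{\sum_{i=1}^{m^4}i^{-(L-1)/2}}.$$

For $L\ge4$, the denominator is bounded and the numerator is at least $c\,m^{3-L}$. We take $J_L=4$.

For $L\le3$, the series diverges and the ratio is bounded below independently of $m$. At $L=3$ it tends to $1/2$. Apply this conditional bound successively with $m,m^4,m^{16},\dots$. After a constant number of stages, the probability of having seen no trap is at most $1/16$. ∎

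**Lemma C.1 (Projected gradient costs).** *Let $M$ be the dimension of $\mathcal C$ and $M'=M+\log(1/\delta)$. Let $\widehat d^E$ be the empirical law of $|\mathcal D_E|$ independent samples from $d^E$, and let $\mathbf e^k$ be the indicator of $s_T$, or of $(s_T,a_T)$, in episode $k$. With $\alpha=\sqrt{M/K}$, the update*

$$c^k=\Pi_{\mathcal C}\big[c^{k-1}+\alpha(\mathbf e^k-\widehat d^E)\big]$$

*satisfies $\mathcal R_c=O\big(\sqrt{M'K}+K\sqrt{M'/|\mathcal D_E|}\big)$ with probability at least $1-2\delta$.*

*Proof.* The analysis of online gradient descent [17] gives, for all $c\in\mathcal C$ and $t\le K$,

$$\sum_{k\le t}\langle c-c^{k-1},\mathbf e^k-\widehat d^E\rangle\le\frac M{2\alpha}+\alpha K.$$

Replacing $\mathbf e^k$ by its conditional mean $d^k$ adds $O(\sqrt{M'K})$, by the maximal Azuma–Hoeffding inequality and a union bound over the $2^M$ vertices of $\mathcal C$. Replacing $\widehat d^E$ by $d^E$ adds at most $K\|\widehat d^E-d^E\|_1=O(K\sqrt{M'/|\mathcal D_E|})$, by Hoeffding's inequality and the same union bound. Replacing $c^{k-1}$ by $c^k$ adds at most $2\alpha K$. ∎
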